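# The Price of the Per-Slot Constraint in Downlink Scheduling over Fully Heterogeneous Markovian Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves at most $M$ of $N$ users per slot over positively correlated Markov ON/OFF channels, and learns channel states only from ARQ feedback. Each user has its own transition probabilities, which are known and bounded away from 0 and 1. The usual benchmark is the throughput $\upsilon(M)$ of Whittle's relaxation, in which the limit $M$ holds only on average. When all users differ, existing guarantees leave a gap of order $\sqrt N$ packets per slot.

We show that the per-slot constraint costs no more than a Gaussian perturbation of the budget. Up to a superpolynomially small relative error, a polynomial-time policy earns $\mathbb E\,\upsilon(M+C\sqrt M Z)$ on every such population, where $Z$ is standard normal. No recurrence or attractor assumption is needed. Under a regularity condition, and up to a similar error, no policy earns more than $\mathbb E\,\upsilon(M+c\sqrt MZ)$. The condition is that no user is on the verge of being shut out, and that permanently served users do not take nearly the whole budget.

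It follows that on every such population the relative loss is $O(1/M)$ for most budgets, also under proportional and max-min fairness. For independently drawn users with bounded weights and $M=\lfloor\alpha N\rfloor$, the expected *total* loss stays bounded as $N\to\infty$ for almost every $\alpha$. Under regularity it has the order of the curvature of the limiting relaxed throughput. With equal weights and a positive density of users at the shut-out boundary, it tends to zero.

## I. Introduction

Fading channels have memory. A scheduler that hears only the ACKs and NACKs of the users it serves can use this memory to predict which channels are good. Each transmission then both carries data and refreshes a prediction. For Markov ON/OFF channels this is a restless bandit problem [2]. Whittle's relaxation replaces the limit of $M$ users per slot by a limit on the average. It is solved by an explicit index rule [3], [4], and its value bounds the throughput of every scheduler. The basic question is how much of this bound can be obtained when the users' channels differ.

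Ouyang, Eryilmaz and Shroff [1] studied this question for two classes of users. They proved that Whittle's index policy approaches the bound as $N$ grows if it starts near the relaxed equilibrium. They obtained the same conclusion from any start under a numerically checked recurrence assumption, which replaces the attractor condition of Weber and Weiss [5]. Fairness was left for future work.

Later work gave exponentially small gaps for non-degenerate problems, under an attractor condition [6] or under local stability [8]. Global convergence is known for a two-class age-of-information model [14]. These results concern identical users or a fixed number of classes. In a non-degenerate problem of that kind, $\Theta(N)$ users are indifferent to being served, and they absorb the fluctuations of demand for free.

In a real cell no two users have the same statistics, and typically a single user is indifferent. For such *fully heterogeneous* systems, the best average-reward guarantees known to us are gaps of $O(1/\sqrt N)$ per user, proved for general finite-state arms under mixing assumptions [9], [10]. Gaps of order $1/N$, in some cases up to logarithms, have been obtained for finite horizons [12], [13] and for average-reward weakly coupled MDPs [11]. To our knowledge, no earlier result determines the average-reward gap for a fully heterogeneous population. For fairness over Markov channels, Li and Neely [15] optimize over an inner bound on the throughput region.

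In this paper every user has its own positively correlated channel, with transition probabilities in $[\delta,1-\delta]$ for a fixed $\delta>0$. Our contributions are the following.

- In Sections IV and V we construct a policy whose loss, on every population, is essentially at most that of perturbing the relaxed budget by Gaussian noise of variance $O(M)$.
- In Section VI we prove a converse of the same form for all policies, under an explicit regularity condition.
- In Section VII we show that the relative losses at the budgets $m,m+1,\dots,2m$ sum to $O(1)$. This holds for weighted throughput and for fairness objectives.
- For random populations and almost every $\alpha$, we reduce the per-user gap from $O(1/\sqrt N)$ to $O(1/N)$. This order is exact under regularity and nonzero curvature. It improves to $o(1/N)$ when weights are equal and a positive density of users lies at the shut-out boundary.

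Our policy uses Whittle's indices, but it is not Whittle's index policy, and we make no claim about the recurrence assumption of [1]. We have not tried to make the constants practical.

The main new tool is Lemma 3. It says that the fluid model of one user can follow an arbitrary time-varying service share, smoothed over a few slots, at no more than the static cost. It can be viewed as a global counterpart of the eigenvalue computation in [1].

Several ingredients are borrowed. The accounting identity is the linear programming dual of [4], and the use of virtual users follows [7]. Combining order preservation with a conservation law goes back to [17]. A similar contrast between finitely and continuously many types is known for the multisecretary problem [16].

## II. System Model and Problem Formulation

### A. Channel Model

The $N$ channels are independent two-state Markov chains. Channel $i$ is ON with probability $p_i$ after an ON slot, and with probability $r_i$ after an OFF slot. Throughout the paper,
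$$\delta\le r_i\le p_i\le 1-\delta. \tag{1}$$
Positive constants $c,C$ depend only on $\delta$ unless stated otherwise, and may change from line to line.

When discussing one user we drop the subscript and write $q=1-p$ and $\theta=p-r$.

### B. Belief Values

A transmission succeeds exactly when the channel is ON, and the outcome is reported at the end of the slot. A user is in state $(o,j)$ if its last outcome was $o\in\{0,1\}$ and occurred $j$ slots ago. We call $j$ its *age*.

In state $(0,j)$ the probability of ON is $b_j$, where
$$b_j=r\,\frac{1-\theta^j}{1-\theta},\qquad \Delta_j:=b_{j+1}-b_j=r\theta^j .$$
In state $(1,j)$ we denote it by $b_{1,j}$, so $b_{1,1}=p$. All these beliefs lie in $[r,p]$.

We may assume that each channel was observed before slot 1. This can only help a scheduler, and our policy does not use it.

### C. Scheduling Problem

A policy schedules at most $M$ users per slot, using past feedback and private randomness. User $i$ earns $w_i\ge0$ per success. Let $V(M)$ be the supremum, over policies, of the lower limit of the time-average expected total reward.

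## III. The Relaxed Bound and Its Gaussian Smoothing

### A. Threshold Rules

The threshold rule $h$ serves a user after an ACK, and after a NACK waits until its age is $h$. The mean time between NACKs, the fraction of slots used and the throughput are
$$T_h=h+\frac{b_h}{q},\qquad A(h)=\frac{1+b_h/q}{T_h},\qquad R(h)=\frac{b_h/q}{T_h}. \tag{2}$$
Put $A(\infty)=R(\infty)=0$. Let $f:[0,1]\to[0,1]$ interpolate the points $(A(h),R(h))$ linearly.

**Lemma 1.** We have $T_h\le h/\delta$, $\ \delta/h\le A(h)\le C/h$, and
$$\frac{\delta^2}{h(h+1)}\le A(h)-A(h+1)\le \frac C{h^2}.$$
The slope of $f$ on $[A(h+1),A(h)]$ is Whittle's index
$$W(h)=1-\frac{q+\Delta_h}{q+b_h-(h-1)\Delta_h}. \tag{3}$$
It is nondecreasing in $h$, starts at $W(1)=r$, and converges to $W(\infty)=b_\infty/(q+b_\infty)$ uniformly under (1). Hence $f$ is concave and $f(a)\ge\delta a$.

**Proof:** Since $1-A(h)=(h-1)/T_h$,
$$A(h)-A(h+1)=\frac{q+b_h-(h-1)\Delta_h}{q\,T_hT_{h+1}}.$$
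The quantity $b_h-(h-1)\Delta_h$ equals $r$ at $h=1$ and has increments $h(\Delta_h-\Delta_{h+1})\ge0$. Together with $R(h)=A(h)-1/T_h$, this gives all the claims. ∎

### B. The Relaxed Bound

For real $m\ge0$, the relaxed value [3], [4] is
$$\upsilon(m)=\max\Big\{\sum_i w_if_i(a_i):\ a_i\in[0,1],\ \sum_i a_i\le m\Big\}. \tag{4}$$
It is concave and nondecreasing, and $\upsilon(0)=0$. We write $\upsilon'$ for its right derivative.

**Lemma 2.** For real $w,\lambda,g$, put $y=(wp-\lambda-g)/q$ and $\psi(o,j)=(j-1)g+oy$. Given a user's state and action in a slot,
$$\mathbb E\big[w\mathbb 1\{\text{ACK}\}-\lambda\mathbb 1\{\text{served}\}-g+\psi(\text{next})-\psi(\text{current})\big]=-\text{charge}. \tag{5}$$
The charge is

- $0$ if the user idles;
- $T_j\,(g+\lambda A(j)-wR(j))$ if it is served in state $(0,j)$;
- $(j-1)g+(p-b_{1,j})(w+y)$ if it is served in state $(1,j)$.

**Proof:** Substitute, using $w+y=(w-\lambda-g)/q$. ∎

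For a price $\lambda\ge 0$ we normally take
$$g=\max_a\,(wf(a)-\lambda a),\qquad \varphi(a)=g+\lambda a-wf(a)\ge0 .$$
Service in state $(0,j)$ is then charged $T_j\varphi(A(j))$.

If $w\ge\lambda$, then $g\le w-\lambda$, so all charges are nonnegative. If $w<\lambda$, every transmission loses money. In both cases the long-run reward net of the price is at most $g$. Summing over users, with $\lambda$ a supergradient of $\upsilon$ at $M$, gives $V(M)\le\upsilon(M)$.

### C. Gaussian Smoothing

For $0\le y\le M$ define the second difference
$$S(y)=2\upsilon(M)-\upsilon(M+y)-\upsilon(M-y).$$
It is convex and nondecreasing, with $S(0)=0$ and $S\le2\upsilon(M)$. In particular $kS(y)\le S(ky)$ for $k\ge1$ and $ky\le M$.

Let $Z$ be standard normal, and let $[\,\cdot\,]$ denote clipping to $[-M/2,M/2]$. Put
$$\bar\upsilon_s(M)=\mathbb E\,\upsilon\big(M+[s\sqrt MZ]\big)=\upsilon(M)-\tfrac12\,\mathbb E\,S\big(\min\{s\sqrt M|Z|,\,M/2\}\big). \tag{6}$$
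Then $\upsilon(M)/2\le\bar\upsilon_s(M)\le\upsilon(M)$.

## IV. Description of the Policy

We take $M$ large, since the constants in our results absorb small $M$. By adding users of weight zero we may assume $N\ge2M$. Put
$$\tau=\lceil M^{1/20}\rceil,\quad B=\tau^4,\quad K=\tau\sqrt M,\quad \rho=M^{0.49},\quad \kappa=1-\delta .$$

### A. Virtual Users over a Truncated State Space

The scheduler keeps a virtual copy of each user, with states $\{\mathrm{ON},1,\dots,\tau\}$.

- In state ON the copy always transmits, and gets an ACK with probability $p$.
- At age $j$ it either transmits, with ACK probability $b_j$, or idles and moves to age $\min\{j+1,\tau\}$.
- An ACK leads to ON, and a NACK leads to age 1.

Lemma 2 holds for the copy, except that idling at age $\tau$ is charged $g$.

For $h\le\tau$, the stationary law $\mu^h$ of threshold rule $h$ has mass $1/T_h$ at each age $1,\dots,h$ and the rest at ON. The law $\mu^\infty$ is concentrated at age $\tau$.

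Let $f^\tau$ be $f$ with its part over $[0,A(\tau)]$ replaced by the chord, and define $\upsilon^\tau$ from it as in (4). The chord has slope $b_\tau/(q+b_\tau)\ge(1-\theta^\tau)W(\infty)$. Hence
$$(1-\kappa^\tau)\,\upsilon\le\upsilon^\tau\le\upsilon. \tag{7}$$

### B. The Fluid Model of One User

An *input* is a sequence $u(t)\in[0,1]$, $t\in\mathbb Z$, that equals $A(h)$ outside $\{1,\dots,B\}$ for some $h\in\{1,\dots,\tau,\infty\}$. Its *share* is $a(t)=A(h)$ for $t\le0$, and afterwards
$$a(t)=\kappa\,a(t-1)+\delta\,u(t). \tag{8}$$

The *fluid* is a probability vector $\mu_t$ on the virtual states, equal to $\mu^h$ for $t\le1$. In slot $t$ it serves mass $a(t)$: first all mass at ON, then the largest ages first. It then moves according to the transition probabilities. All mass at ON can be served, because $\mu_t(\mathrm{ON})\le p\,a(t-1)\le a(t)$.

Let $P_j(t)$ be the mass served at age $j$, and $I_j(t)$ the idle mass at ages at least $j$.

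**Lemma 3.** For every input:

(i) If $A(l)\ge u(t)\ge A(l')$ for all $t$, with $l,l'\in\{1,\dots,\tau,\infty\}$, then no mass is served at an age below $l$, and none idles at an age of $l'$ or more.

(ii) $\|\mu_t-\mu^h\|_1\le C\tau^3e^{-c(t-B)/\tau}$ for $t>B$.

(iii) Let $\varphi$ be convex and affine between consecutive points of $\{0,A(\tau),\dots,A(1)\}$, with $\varphi(A(h))=0$. Then
$$\sum_t\Big[\sum_{j=1}^\tau P_j(t)\,T_j\,\varphi(A(j))+I_\tau(t)\,\varphi(0)\Big]\le\sum_{t=1}^B\varphi(u(t)).$$

**Proof:** In suitable coordinates the fluid is monotone in its input. See Appendix A. ∎

The left side of (iii) is the total charge of the fluid. The right side is what the same inputs would cost in the static problem.

A virtual user *follows the fluid* if, at age $j$, it transmits exactly when a fresh uniform coin is below $P_j(t)/\mu_t(j)$, with $0/0=0$. If the input is deterministic and the initial law is $\mu^h$, its law in slot $t$ is $\mu_t$.

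### C. The Fluid-Tracking Policy

**The index list.** List the linear pieces of all the functions $w_if_i^\tau$ by decreasing slope, keeping each user's pieces in their own order. Lay them end to end on $[0,N]$. Let $a_i[m]$ be the length within $[0,m]$ that belongs to user $i$. These shares sum to $m$ and attain $\upsilon^\tau(m)$.

Let $m_0$ be the largest endpoint of a piece with $m_0\le M$. Write $a_i^*=a_i[m_0]=A_i(h_i)$. Let $\mathcal G$ be the set of endpoints within $K$ of $m_0$.

A user is *flexible* if it owns a piece between $\min\mathcal G$ and $\max\mathcal G$, and *rigid* otherwise. Every piece has length at least $c/\tau^2$. So $|\mathcal G|$ and the number $n$ of flexible users are at most $CK\tau^2\le CM^{0.65}$.

Split the flexible users into three pools such that, for each pool and each $m\in\mathcal G$,
$$\Big|\sum_{i\in\text{pool}}(a_i[m]-a_i^*)-\frac{m-m_0}3\Big|\le\rho. \tag{9}$$
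A random split does this with high probability, by Hoeffding's inequality.

**The virtual system.** The virtual users start independently from the laws $\mu^{h_i}$. Rigid users always use their threshold rules $h_i$, and so do flexible users before their first round.

Time is divided into blocks of $B$ slots. Each pool repeats a *round* of three blocks. The rounds are staggered so that exactly one pool is on duty in every block.

1. *Duty.* Each user in the pool follows its own fluid, restarted at $\mu^{h_i}$, with input $u_i(t)=a_i[X(t)]$. After drawing the coins of slot $t$, the scheduler sets $X(t)$ to the smallest point of $\mathcal G$ at which at least $M$ virtual users in the whole system would transmit. If there is none, $X(t)=\max\mathcal G$.
2. *Cool-down.* Each user keeps following its fluid, with input $a_i^*$.
3. *Rest.* Each user applies its threshold rule $h_i$. Given its state at the start of this block, the law of its final state is known. The final state is then corrected to have law exactly $\mu^{h_i}$, by a maximal coupling applied independently to each user.

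Moving $X(t)$ to the next point of $\mathcal G$ changes the input of at most one user. So exactly $M$ virtual users transmit, unless there are too many at $\min\mathcal G$ or too few at $\max\mathcal G$.

**The real system.** Each user is *attached* or *detached*, and all start detached. If more than $M$ virtual users transmit in a slot, all of those become detached. A real user is scheduled exactly when it is attached and its copy transmits.

Suppose a scheduled user has true belief $\pi$, and its copy has ACK probability $\hat\pi\le\pi$. A real ACK is passed to the copy with probability $\hat\pi/\pi$. In every other case the copy gets a NACK. The outcomes of detached copies are simulated. Any virtual NACK attaches the user.

The inequality $\hat\pi\le\pi$ always holds for attached users. It holds after a virtual NACK because $\pi\ge r$, and after a passed ACK because $\pi=p$. Idling preserves it. The channels are independent given the scheduler's information, so the virtual system has exactly the law described above.

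After polynomial-time preprocessing, the policy takes $O(N)$ arithmetic operations per slot.

## V. Achievability for Every Population

Write $\varepsilon_M=C\exp(-cM^{1/20})$. Let $\xi(t)$ be the number of rigid virtual users that transmit in slot $t$, minus its mean.

**Lemma 4.** The throughput of the fluid-tracking policy is at least
$$\upsilon(M)-3\limsup_{t\to\infty}\mathbb E\,S(J_t)-\varepsilon_M\upsilon(M),$$
where $J_t=\min\{C(|\xi(t)|+|\xi(t-1)|+\rho),\,2K\}$.

**Proof Outline:** The full proof is in Appendix B.

- The rest block erases a pool's past, so a round depends on only $B$ values of $X$.
- There are few enough flexible users for a union bound over all these values. This removes the dependence between the control and the users' states.
- By (8) and (9), the flexible users then act as one first-order linear filter, and the required $X(t)$ lies within $J_t$ of $M$.
- Lemma 3(iii) bounds the charges by the static cost of $X(t)$. ∎

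**Proposition 1.** For all $N$ and $M$, all weights, and all channels satisfying (1),
$$V(M)\ \ge\ (1-\varepsilon_M)\,\bar\upsilon_C(M).$$
For $M$ above a constant, the fluid-tracking policy achieves the right side from any initial state.

**Proof:** The variable $\xi(t)$ is a sum of independent centered indicators, with variance at most $M$. By Bernstein's inequality there are $C_1,C_2\ge1$ such that
$$\Pr(J_t>y)\le C_1\Pr(C_2\sqrt M|Z|>y)\quad\text{for all }y\ge0 .$$
Integrate against $dS(y)$ over $[0,2K]$, and use $kS(y)\le S(ky)$:
$$3\,\mathbb E S(J_t)\le3C_1\,\mathbb E S\big(\min\{C_2\sqrt M|Z|,2K\}\big)\le\tfrac12\,\mathbb E S\big(\min\{6C_1C_2\sqrt M|Z|,M/2\}\big).$$
Here $12C_1K\le M/2$ for large $M$. Now apply Lemma 4 and (6). ∎

**Remarks:**

1) Since $S(y)\le y\,\upsilon(M)/M$, the relative loss is always at most $C/\sqrt M$, whatever $N$ is.

2) In the two-class model of [1], their non-degeneracy condition makes $\upsilon$ linear within distance $\Theta(N)$ of $M$. Our policy then loses $\exp(-\Omega(N^{1/20}))$, with no recurrence assumption. This is slower than the exponential rates that [6], [8] obtain under their own assumptions.

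## VI. A Matching Converse

At price $\lambda$, the relaxed solution never serves user $i$ if $w_iW_i(\infty)<\lambda$. It serves the user in every slot if $w_iW_i(1)>\lambda$.

For $0<\eta\le1$ and $M\le N$, call the system *$\eta$-regular* if some supergradient $\lambda$ of $\upsilon$ at $M$ satisfies:

- **(R1)** $|w_iW_i(\infty)-\lambda|\ge\eta\lambda$ for every user;
- **(R2)** at most $(1-\eta)M$ users have $w_iW_i(1)\ge\lambda$.

Condition (R1) is a uniform version of the finite-threshold regime studied in [1], and it also allows users that are clearly excluded. Condition (R2) ensures that the relaxed demand fluctuates.

**Proposition 2.** If the system satisfies (1) and is $\eta$-regular, then
$$V(M)\ \le\ (1+Ce^{-cM})\,\bar\upsilon_c(M),$$
where $c,C$ depend only on $\delta$ and $\eta$.

**Proof Outline:** The full proof is in Appendix C.

- If $k$ users deviate from their relaxed rules in one slot, this costs as much as moving the budget by order $k$.
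- Early and late deviations must have comparable averages, because the budget is fixed.
- If these averages are small, fresh feedback still moves the demand by $x$ with probability at least $ce^{-Cx^2/M}$. ∎

For regular systems, the optimum thus lies between two Gaussian smoothings of the same explicit function, up to the stated errors. For example, take finitely many classes and a regular budget at a corner of $\upsilon$. Then $S(y)$ has order $y$, and the loss is $\Theta(\sqrt N)$.

## VII. Consequences

### A. Most Budgets, and Fairness among Users

Let $F$ be a continuous, concave, nondecreasing and positively homogeneous function of the vector of user throughputs, not identically zero. Weighted sums, the geometric mean (proportional fairness) and the minimum are examples. Let $V_F(M)$ be the supremum of $F$ under the per-slot constraint, and put
$$\upsilon_F(m)=\max\Big\{F\big(f_1(a_1),\dots,f_N(a_N)\big):\sum_ia_i\le m\Big\}.$$

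**Proposition 3.** For every population satisfying (1), every such $F$ and every integer $m\ge1$,
$$\sum_{M=m}^{2m}\Big(1-\frac{V_F(M)}{\upsilon_F(M)}\Big)\le C .$$

**Proof:** See Appendix D. ∎

So all but a fraction $1/k$ of the budgets in $[m,2m]$ have relative loss at most $Ck/m$. A loss of order $1/\sqrt m$ can occur at only $O(\sqrt m)$ of them.

### B. Randomly Drawn Users

Let $(p_i,r_i,w_i)$ be independent draws from any law that satisfies (1) and has $w_i\in[0,1]$. With $U$ uniform on $[0,1]$ and independent of the user, define
$$\Lambda(\alpha)=\inf\{\lambda\ge0:\ \Pr(wf'(U)>\lambda)\le\alpha\}.$$
This is the limiting price when a fraction $\alpha$ of the users can be served. The limiting relaxed throughput per user is $\int_0^\alpha\Lambda$, so $|\Lambda'|$ is its curvature. Being monotone, $\Lambda$ is differentiable almost everywhere.

**Proposition 4.** Let $\Lambda$ be differentiable at $\alpha\in(0,1)$. Put $\lambda^*=\Lambda(\alpha)$ and $M=\lfloor\alpha N\rfloor$, and let $G_N=\upsilon(M)-V(M)$ be the total loss.

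(i) $\limsup_N\mathbb E\,G_N\le C\,|\Lambda'(\alpha)|$.

(ii) Suppose $\lambda^*$ is outside the support of $wW(\infty)$, and $\Pr(wW(1)\ge\lambda^*)<\alpha$. Then $\liminf_N\mathbb E\,G_N\ge c'|\Lambda'(\alpha)|$, where $c'>0$ depends on the law and on $\alpha$.

(iii) Suppose $w\equiv1$, and the law of $(p,r)$ has a density bounded away from zero in a neighborhood of a point with $p>r$ and $W(\infty)=\lambda^*$. Then $\mathbb E\,G_N\to0$.

**Proof:** See Appendix E. ∎

**Remarks:**

1) Take $w=1$, $p=0.8$, $r$ uniform on a short interval around $0.2$, and $\alpha=0.85$. Then $A(2)\approx0.72$, $W(2)\approx0.39$ and $W(\infty)\approx0.71$. So $\lambda^*$ lies inside the range of $W(1)=r$, and $\Lambda'(\alpha)\ne0$. By (i) and (ii), the gap is $\Theta(1/N)$ per user. An arbitrarily small spread in channel statistics thus destroys the exponential convergence of finite-class models.

2) In (iii), users near the shut-out boundary wait a long time between transmissions. Moving their transmissions by one slot is nearly free, so they absorb the fast fluctuations of demand. This also shows that (R1) cannot simply be dropped from Proposition 2.

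3) Let $w\equiv1$, and let $(p,r)$ be uniform on a rectangle with $p>r$. Then (ii) applies when $\lambda^*$ is below the smallest value of $W(\infty)$, and (iii) applies when it is above.

## VIII. Conclusion

For positively correlated channels satisfying (1), the cost of the per-slot constraint is essentially bounded by the curvature of the relaxed value over a window of width $\sqrt M$. For regular systems the bound is sharp up to the constant in that width. The loss is typically a bounded number of packets per slot, however many users there are. Two questions remain open: the best dependence of the constants on $\delta$, and a matching converse without regularity.

## Appendix A: Proof of Lemma 3

### A. A Monotone Recursion

Let $P(t)=\sum_jP_j(t)$ and $Q(t)=\sum_j(p-b_j)P_j(t)\ge0$. Let $D(t)$ be the mass that gets a NACK in slot $t$. Then $\mu_{t+1}(\mathrm{ON})=pa(t)-Q(t)$, so
$$P(t)=e(t)+Q(t-1),\qquad D(t)=q\,a(t)+Q(t), \tag{10}$$
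where $e(t)=a(t)-pa(t-1)=(\kappa-p)a(t-1)+\delta u(t)$.

Put $D_j(t)=\sum_{s=1}^jD(t-s)$. For $j<\tau$, the mass at ages at most $j$ is $\min\{1-\mu_t(\mathrm{ON}),D_j(t)\}$, and its idle part is $\min\{1-a(t),D_j(t)\}$. This follows by induction on $j$, because the youngest mass idles and $D(t-1)+1-a(t-1)=1-\mu_t(\mathrm{ON})$. Hence, for $0\le j<\tau$,
$$I_{j+1}(t)=\big(1-a(t)-D_j(t)\big)^+,\qquad \sum_{l\le j}P_l(t)=\min\big\{P(t),(a(t)-1+D_j(t))^+\big\}. \tag{11}$$
Summation by parts gives
$$Q(t)=(p-b_\tau)P(t)+\sum_{j=1}^{\tau-1}\Delta_j\min\big\{P(t),(a(t)-1+D_j(t))^+\big\}. \tag{12}$$

By (10), the right side of (12) is nondecreasing in $e$, in $a$ and in the past values of $Q$. Both $a$ and $e$ are nondecreasing in the input. The stationary value $Q^*=(p-b_h)/T_h$, which is $0$ for $h=\infty$, is nonincreasing in $h$.

By induction on $t$, a larger input therefore gives larger $Q$, $P$, $D$ and $\sum_{l\le j}P_l$, and smaller $I_j$. Comparing with the constant inputs $A(l)$ and $A(l')$ proves (i).

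### B. Convergence

In (12), set $a\equiv A:=A(h)$ and $e\equiv qA$, and set all past values of $Q$ to $z\ge0$. With $x=qA+z$, the result is
$$\Theta(z)=(p-b_\tau)x+\sum_{j<\tau}\Delta_j\min\{x,(A-1+jx)^+\}.$$
If $A=1$, the slope of $\Theta$ is $\theta$.

If $A<1$, one of two cases holds for all but finitely many $x$. Either all terms of the sum vanish, and the slope is $p-b_\tau\le\theta$. Or exactly one $j$ has $0<A-1+jx<x$, and the slope is $p-b_{j+1}+j\Delta_j\le\theta$. So $\Theta$ is $\theta$-Lipschitz, and $\Theta(Q^*)=Q^*$.

For $t>B$ we have $|a(t)-A|\le\kappa^{t-B}$. Bound the past values of $Q$ above and below by constants and use monotonicity. For $t>B+\tau$ this gives
$$|Q(t)-Q^*|\le\theta\max_{1\le s\le\tau}|Q(t-s)-Q^*|+C\tau\kappa^{t-B-\tau}.$$
Iterating over stretches of $\tau$ slots gives $|Q(t)-Q^*|\le C\tau e^{-c(t-B)/\tau}$. The formulas above express $\mu_t$ through the last $\tau$ values of $a$ and $Q$, and (ii) follows.

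### C. The Cost Inequality

Let $\chi_t$ be the bracket in (iii). We show that
$$\mathcal J(\varphi,u):=\sum_{t\in\mathbb Z}\big(\chi_t-\varphi(u(t))\big)\le0,$$
without requiring $\varphi(A(h))=0$. The terms vanish at stationarity, so the series converges by (ii).

First let $\varphi(a)=g+\lambda a$ be affine. By Lemma 2 with $w=0$, the differences $\chi_t-\varphi(a(t))$ telescope. By (8), so do the differences $u(t)-a(t)=(\kappa/\delta)(a(t)-a(t-1))$. The fluid has the same limit as $t\to\pm\infty$, so $\mathcal J=0$.

Every admissible $\varphi$ is an affine function plus a nonnegative combination of hinges $(A(l)-a)^+$ with $l\le\tau$. It remains to treat one hinge.

Put $G(j)=T_j(A(l)-A(j))^+$, so that $G(1)=0$. Put $\gamma_0=0$, $\gamma_j=G(j+1)-G(j)$ for $1\le j<\tau$, and $\gamma_\tau=A(l)$. Then $\gamma_j=0$ for $j<l$, and $\gamma_l\ge0$. Moreover
$$\gamma_j=A(l)-(1-A(l))\,\Delta_j/q\qquad(l\le j<\tau).$$
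So $\gamma_j$ is nondecreasing in $j$.

Following the mass through one slot gives
$$\chi_t=\sum_{j=1}^\tau(\gamma_j-\gamma_{j-1})I_j(t)-\sum_{j=1}^\tau G(j)\big(\mu_{t+1}(j)-\mu_t(j)\big).$$
The last term sums to zero over $t$.

Now replace $u$ by $\tilde u=\min\{u,A(l)\}$. This leaves $\varphi(u(t))$ unchanged and can only increase each $I_j(t)$. Hence $\mathcal J(\varphi,u)\le\mathcal J(\varphi,\tilde u)$.

By (i), the input $\tilde u$ serves no age below $l$. So $\mathcal J(\varphi,\tilde u)$ evaluates $\varphi$ only on $[0,A(l)]$, where $\varphi$ is affine. It is therefore zero. ∎

## Appendix B: Proof of Lemma 4

Call a probability *negligible* if it is at most $M^Ce^{-c\tau}$. Call a reward negligible if it is at most this quantity times $\upsilon(M)$.

Let $\lambda$ be the slope of the piece that starts at $m_0$, and define $g_i,\varphi_i$ from $w_if_i^\tau$. Then $\varphi_i(a_i^*)=0$ and $\sum_ig_i+\lambda M=\upsilon^\tau(M)$. The function
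$$\Phi(m):=\sum_i\varphi_i(a_i[m])=\upsilon^\tau(M)+\lambda(m-M)-\upsilon^\tau(m)$$
is convex and nonnegative. By (7),
$$\Phi(M+y)\le\Phi(M+y)+\Phi(M-y)\le S(|y|)+2\kappa^\tau\upsilon(M). \tag{13}$$
Each of $\lambda M$, $g_i$, $\delta w_i$ and $\delta\sum_iw_ia_i^*$ is at most $\upsilon(M)$.

### A. The Rest Block

**Lemma 5.** Under a threshold rule $h\in\{1,\dots,\tau,\infty\}$, the law of a virtual user after $k$ slots is within $Ce^{-ck/\tau^3}$ of $\mu^h$ in total variation, from any start.

**Proof:** For $h=\infty$, the user leaves ON after a geometric time and reaches age $\tau$ within $\tau$ more slots.

For finite $h$ we use Ornstein's coupling [18]. The times between NACKs are i.i.d. with mean at most $\tau/\delta$. They take each of the values $h$ and $h+1$ with probability at least $\delta^2$. Couple two copies so that their cycle lengths are $(h,h+1)$ or $(h+1,h)$ with probability $\delta^2$ each, and are equal otherwise.

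The difference between their $k$-th NACK times is then a lazy simple random walk. Each of the following fails with probability at most $1/4$:

- both first NACKs occur within $C\tau$ slots;
- from such a start, the walk hits zero within $C\tau^2$ cycles;
- these cycles last at most $C\tau^3$ slots.

So any two starts couple within $C\tau^3$ slots with probability at least $1/4$. Iterating proves the lemma. ∎

Since $B=\tau^4$, a correction changes a state with negligible probability. By construction, every round starts with independent states of laws $\mu^{h_i}$, and it uses fresh coins.

### B. Frozen Control Paths

Fix a round and a path $x\in\mathcal G^B$. Run the pool with its actual initial states and coins, but with $x$ in place of $X$. The users are then independent. They have their fluid laws in the first two blocks. By Lemma 3(ii), they are negligibly far from stationarity in the third.

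Let $L(x)$ be their total charge in the round. Lemma 3(iii) gives
$$\mathbb E L(x)\le\sum_{t=1}^B\Phi(x_t)+\text{negligible}.$$

Let $d(m)$ be the largest value of $|\text{slope}-\lambda|$ among the pieces between $m_0$ and $m$, with $d(m_0)=0$. Then $\varphi_i(a_i[m])\le d(m)$.

By Lemma 3(i), user $i$ is charged only at points within the range of its input. This includes the rest block, where a charge can occur only in the first slot. Since $\varphi_i$ is convex, each user's total charge lies in $[0,\beta(x)]$, where
$$\beta(x)=3B(\tau/\delta)\max_td(x_t).$$

Call the round *good* if the following hold for every $x\in\mathcal G^B$:

(a) in each slot, the number of the pool's users that transmit is within $\rho$ of its mean;

(b) $L(x)\le2\,\mathbb EL(x)+2B\beta(x)\log M$.

There are at most $M^B$ paths, and $B\log M\le CM^{0.2}\log M$. For one path, (a) fails with probability at most $6B\exp(-2\rho^2/n)$ by Hoeffding's inequality, and $\rho^2/n\ge cM^{0.33}$.

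Condition (b) is trivial if $\beta(x)=0$. Otherwise it fails with probability at most $M^{-2B}$, because $\mathbb Ee^{L/\beta}\le e^{2\mathbb EL/\beta}$. So a round is good except with negligible probability.

In a good round, (a) and (b) hold in particular for the realized path $X$. We have $6B^2\tau\log M/\delta\le\rho$ for large $M$. Also $\rho\,d(m)\le\Phi(m\pm\rho)$, where the sign points away from $m_0$. With (13), a good round therefore satisfies
$$L(X)\le3\sum_{t\text{ on duty}}S\big(|X(t)-M|+\rho\big)+\text{negligible}. \tag{14}$$
Bad rounds contribute a negligible expected charge.

### C. Meeting the Budget

For $m\in\mathcal G$, consider the frozen path made of the realized controls before slot $t$, followed by $m$. Let $Y_t(m)$ be the sum, over flexible users, of the probability of transmitting in slot $t$ under this path, minus $a_i^*$. Put $Y_t=Y_t(X(t))$.

By (8), (9) and Lemma 3(ii),
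$$\big|Y_t(m)-\kappa Y_{t-1}-\delta(m-m_0)/3\big|\le2\rho. \tag{15}$$
Let $N_t(m)$ be the number of virtual users that would transmit if $X(t)=m$. If the three current rounds are good, then
$$|N_t(m)-M-\xi(t)-Y_t(m)|\le4\rho. \tag{16}$$

Let $\mathcal E_t$ be the event that, in every slot $s\in[t-\tau-2,t]$, the current rounds are good and $|\xi(s)|\le\delta K/10$. By Bernstein's inequality, its complement has negligible probability.

Put $\zeta=\delta K/9$. On $\mathcal E_t$, each such slot falls into one of three cases.

- Exactly $M$ users transmit. Then $|Y_s|\le\zeta$ by (16).
- Too many transmit. Then $X(s)=\min\mathcal G$, so $-\zeta\le Y_s\le\kappa Y_{s-1}-\delta K/4$.
- Too few transmit. Then $X(s)=\max\mathcal G$, so $\kappa Y_{s-1}+\delta K/4\le Y_s\le\zeta$.

In all cases $|Y_s|\le\max\{\zeta,\kappa|Y_{s-1}|\}$. The last two cases require $|Y_{s-1}|>\zeta$.

Since $|Y_s|\le n$ always and $\kappa^\tau n\le1$, exactly $M$ users transmit in slots $t-1$ and $t$. Then (16) bounds $Y_{t-1}$ and $Y_t$, and (15) gives
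$$|X(t)-M|+\rho\le J_t\qquad\text{on }\mathcal E_t. \tag{17}$$

### D. Throughput

Sum (5) over the virtual users and over time. The potentials telescope, except at corrections. These have a negligible effect, because $|\psi_i|\le C\tau\upsilon(M)$. Rigid users are never charged.

The mean number of transmissions in slot $t$ is at least $M\Pr(\mathcal E_t)$. Every slot is a duty slot of exactly one pool. By (14) and (17), the virtual throughput is at least
$$\upsilon^\tau(M)-3\limsup_t\mathbb ES(J_t)-\text{negligible}.$$

Every virtual ACK of an attached user is a real success. A detachment of user $i$ forfeits at most $w_i/\delta$ in expectation, because each virtual transmission ends it with probability at least $\delta$.

Detachments caused by corrections are thus negligible; we regard a user whose state is changed by a correction as detached. Detachments caused by overflow in slot $t$ cost at most $\delta^{-1}\mathbb E[\Omega_t;\mathcal E_t^c]$, where $\Omega_t$ is the total weight of the virtual users that transmit.

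The flexible users contribute at most $n\upsilon(M)/\delta$ to $\Omega_t$. The rigid users are independent, so their contribution has second moment at most $C\upsilon(M)^2$. By the Cauchy–Schwarz inequality, the overflow cost is negligible. Together with (7), this proves the lemma. ∎

## Appendix C: Proof of Proposition 2

Constants here depend on $\delta$ and $\eta$, and we may take $M$ large. Condition (R2) forces $\lambda>0$.

### A. Notation

Define $g_i,\varphi_i$ from $w_if_i$, and put $\Phi(m)=\upsilon(M)+\lambda(m-M)-\upsilon(m)$. Then
$$\Phi\Big(\sum_ia_i\Big)\le\sum_i\varphi_i(a_i),\qquad \Phi(m+y)\le\Phi(m)+\lambda y\quad(y\ge0). \tag{18}$$

Problem (4) has an optimum at $M$ in which at most one share is not of the form $A_i(h)$. Rounding that share gives shares $a_i^*=A_i(h_i)$ with $\varphi_i(a_i^*)=0$. Their sum $m_0$ is within 1 of $M$.

By (R1) and Lemma 1, there is a constant $\bar h$ such that every user is of one of two kinds. It is *included*, with $h_i\le\bar h$, or *excluded*, with $w_iW_i(\infty)\le(1-\eta)\lambda$. Put $\ell=\delta^2/(\bar h(\bar h+1))$.

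An included user is *due* if its last outcome was an ACK or its age is at least $h_i$. Excluded users are never due.

Fix a policy. Let $n_t^-$ count the due users that are not served in slot $t$; we call them *late*. Let $n_t^+$ count the served users that are not due, plus the unused places. Then
$$n_t^+-n_t^-=M-\#\{\text{due users}\}.$$

Let $\Gamma$ be $\upsilon(M)$ minus the policy's average reward over a long horizon. Bars denote averages of expectations over this horizon. We omit terms that vanish as the horizon grows.

### B. Deviations Are Costly

Apply Lemma 2 to an included user. Service in state $(0,j)$ with $j<h_i$ is charged at least $\varphi_i(A_i(h_i-1))$.

Each late slot costs at least $\varphi_i(A_i(h_i+1))$, which is at most $g_i$. There are three cases:

- Service in $(0,j)$ with $j>h_i$ ends $j-h_i$ late slots and is charged $T_j\varphi_i(A_i(j))$.
- Service in $(1,j)$ ends $j-1$ late slots and is charged at least $(j-1)g_i$.
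- An unfinished idle period is paid for by the final value of $\psi_i$.

For an excluded user, the bound of Section III-B at the price $w_iW_i(\infty)$ shows that each transmission costs at least $\eta\lambda$ on average. Each unused place costs $\lambda$.

Now move the share of each deviating included user by $\ell$, and apply (18). We obtain
$$\Gamma\ge\overline{\Phi(m_0-\ell n^-)}+\eta\,\overline{\Phi(m_0+\ell n^+)}. \tag{19}$$

### C. Deviations Must Balance

Apply Lemma 2 to an included user with $(w,\lambda,g)=(0,-1,a_i^*)$. Its number of transmissions, minus $a_i^*$ per slot, equals minus the sum of its charges and its final potential, up to a bounded term.

An early service has charge $T_j(a_i^*-A_i(j))\in[-\bar h/\delta,-\ell]$. A service that ends $k$ late slots has charge in $[\ell k,Ck]$. The final potential obeys the same bounds up to a bounded term.

Sum over users, and add the transmissions of excluded users and the unused places. This gives
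$$\ell\,\overline{n^+}-C\,\overline{n^-}\le M-m_0\le C\,\overline{n^+}-\ell\,\overline{n^-}. \tag{20}$$

### D. Deviations Are Unavoidable

We claim that there are constants $c_0,c_1$ such that
$$S(c_1x)\le Ce^{Cx^2/M}\,\Gamma\qquad\text{for }\sqrt M\le x\le c_0M. \tag{21}$$
Recall that $S(y)=\Phi(M+y)+\Phi(M-y)$.

*Case 1: $\overline{n^+}+\overline{n^-}\ge x$.* By (20), both averages are at least $cx$. Jensen's inequality in (19) gives (21).

*Case 2: $\overline{n^+}+\overline{n^-}<x$.* Choose $t$ uniformly, and condition on the history up to and including the decision in slot $t$. By Markov's inequality, both of the following hold with probability at least $1/2$:

- $n_t^+\le8x$;
- the conditional mean number of due users in slot $t+1$ is within $8x$ of $M$.

By (R2), at least $\eta M-8x\ge\eta M/2$ of the served users then have $2\le h_i\le\bar h$. Each of these is due in slot $t+1$ exactly when it gets an ACK. The status of all other users is already determined. So the number of due users is a constant plus a sum of $k\ge\eta M/2$ independent indicators with means in $[\delta,1-\delta]$.

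Such a sum exceeds its mean by $9x$ with probability at least $ce^{-Cx^2/M}$. To see this, raise every mean by $s=(9x+\sqrt k)/k\le\delta$. The event then has probability at least $3/4$, by Chebyshev's inequality. The likelihood ratio has second moment at most $e^{2ks^2/\delta}$, and the Cauchy–Schwarz inequality gives the bound. The lower tail is symmetric.

So each of the events $n^-_{t+1}\ge x$ and $n^+_{t+1}\ge x$ has probability at least $ce^{-Cx^2/M}$. Now (19) gives (21).

By (21) and monotonicity, $S(y)\le Ce^{Cy^2/M}\Gamma$ for $0\le y\le c_2M$. For a small enough constant $s$, it follows that
$$\mathbb E\big[S(s\sqrt M|Z|);\ s\sqrt M|Z|\le c_2M\big]\le C'\Gamma,$$
with $C'\ge1$. The omitted event has probability at most $2e^{-cM}$. Since $S(y/C')\le S(y)/C'$, we get
$$\upsilon(M)-\bar\upsilon_{s/C'}(M)\le\Gamma+2e^{-cM}\upsilon(M).$$
This proves the proposition. ∎

## Appendix D: Proof of Proposition 3

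Let $\mathcal C$ be the closure of the set of nonnegative vectors dominated by the throughput vector of some policy. It is convex, by randomization between policies.

The proof of Lemma 4 counts only the virtual ACKs of attached users. These are functions of a finite Markov chain, so their time averages converge for each user. Proposition 1 therefore bounds the support function of $\mathcal C$ from below in every direction $w\ge0$, with constants that do not depend on $w$.

Let $\mathbf R(m)$ be a measurable choice of relaxed throughput vectors attaining $\upsilon_F(m)$. For every $w$, the inner product $\langle w,\mathbf R(m)\rangle$ is at most the value (4). By the separating hyperplane theorem,
$$(1-\varepsilon_M)^+\,\mathbb E\,\mathbf R\big(M+[C\sqrt MZ]\big)\in\mathcal C.$$
By Jensen's inequality and homogeneity, Proposition 1 holds for $V_F$ and $\upsilon_F$.

The function $\upsilon_F$ is concave and nondecreasing, and it vanishes at zero. Let $S_M$ be its second difference at $M$, and put $Y=C\sqrt{2m}\,|Z|$.

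Each real number lies in at most $2Y+1$ of the intervals $[M-Y,M+Y]$. So, when $Y\le m/2$,
$$\sum_{M=m}^{2m}S_M(Y)\le Y\sum_{M=m}^{2m}\big(\upsilon_F'(M-Y)-\upsilon_F'(M+Y)\big)\le Y(2Y+1)\,\upsilon_F'(m/2).$$
Now $\upsilon_F'(m/2)\le2\upsilon_F(m)/m$, so the expectation of the right side is at most $C\upsilon_F(m)$.

The event $Y>m/2$ adds at most $2(m+1)e^{-cm}$ to the sum of the relative losses. Finally, $\sum_M\varepsilon_M\le C$. ∎

## Appendix E: Proof of Proposition 4

### A. Parts (i) and (ii)

The demand at price $\lambda$ is $\sum_i\Pr(w_if_i'(U)>\lambda\mid\text{user }i)$. Let $\mathsf D$ be its largest deviation from its mean, over all $\lambda$.

The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that the empirical counting function of $N$ i.i.d. samples deviates from its mean by more than $y$, somewhere, with probability at most $2e^{-2y^2/N}$. Apply it to the samples $w_if_i'(U_i)$ and use Jensen's inequality. This gives $\mathbb E\,\mathsf D^2\le N$.

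Put $\Lambda=1$ on the negative axis. Inverting the demand gives
$$\Lambda\big((m+\mathsf D)/N\big)\le\upsilon'(m)\le\Lambda\big((m-\mathsf D)/N\big). \tag{22}$$
Therefore
$$S(y)\le y\,\big(\Lambda(\alpha-s)-\Lambda(\alpha+s)\big),\qquad s=(y+\mathsf D+1)/N. \tag{23}$$

The difference quotients of $\Lambda$ at $\alpha$ are bounded and converge. Take $y=\min\{C\sqrt M|Z|,M/2\}$. The variables $y(y+\mathsf D+1)/N$ are bounded in $L^2$, so Proposition 1 gives (i). The same bound shows that $G_N$ is uniformly integrable.

For (ii), the sample price converges to $\lambda^*$ in probability, by (22). So, for some $\eta>0$, the system is $\eta$-regular with probability tending to one.

With probability at least $3/4$ we have $\mathsf D\le2\sqrt N$. In that case, for $y=4\sqrt N$, (22) gives
$$S(2y)\ge y\big(\upsilon'(M-y)-\upsilon'(M+y)\big)\ge4\sqrt N\big(\Lambda(\alpha-N^{-1/2})-\Lambda(\alpha+N^{-1/2})\big).$$
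The right side tends to $8|\Lambda'(\alpha)|$. Since $\Pr(c\sqrt M|Z|\ge2y)$ is bounded away from zero, Proposition 2 gives (ii).

### B. Part (iii)

Constants may now depend on the law and on $\alpha$. We fix a large $K_0$, then large $K_1$ and $L$, then a large $h$, and finally let $N\to\infty$. By uniform integrability, we may restrict attention to the event $\mathsf D\le K_0\sqrt N$.

**Step 1: a fluid that absorbs fast fluctuations.** Fix a level $j<\tau$ and put $\bar a=(A(j)+A(j+1))/2$. Start a fluid at $(\mu^j+\mu^{j+1})/2$. Prescribe its share directly as
$$a(t)=\bar a+\sigma(t)-\sigma(t-1),\qquad |\sigma(t)|\le\bar\sigma,\qquad \sigma(t)=0\text{ for }t\le0 .$$

As long as only the ages $j$ and $j+1$ are served, the fluid obeys (10) and the linear equations
$$I_j(t)=1-a(t)-D_{j-1}(t),\qquad P_j(t)=P(t)-I_j(t-1),$$
$$Q(t)=(p-b_j)P(t)-\Delta_jI_j(t-1).$$
This regime persists while $I_j$ and $P_j$ stay nonnegative. Their stationary values are at least $c/j$.

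The partial sums of the deviation of $Q$ satisfy the same linear recursion, driven by $\sigma$. The coefficients of their past values are nonnegative and sum to $p-b_j+(j-1)\Delta_j\le\theta$. The driving term is at most $3\bar\sigma$.

So the partial sums of the deviations of $Q$ and $D$ are at most $C\bar\sigma$. Hence $I_j$ and $P_j$ deviate by at most $C\bar\sigma$, and the regime lasts forever if $\bar\sigma\le c/j$.

The long-run throughput of this fluid is $f(\bar a)$. This follows from Lemma 2 at the price $W(j)$, where all its charges vanish.

**Step 2: choosing buffer users.** The function $W(\infty)$ is strictly increasing in $r$. The functions $W(j)$ converge to it uniformly and are uniformly Lipschitz. Take a suitable small rectangle around the given point. For all large $j$ and small $s$, a user lies in this rectangle and has $|W(j)-\lambda^*|\le s$ with probability at least $cs$. On the rectangle, $W(j)$ is strictly increasing in $j$.

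So, with probability tending to one, we can choose
$$n_b=\lceil C_3hLK_1\sqrt N\rceil$$
distinct *buffer users*, each with a level $j\in[h,2h)$ such that $|W(j)-\lambda^*|\le CLK_1/\sqrt N$. Here $C_3$ is large enough for Step 1 to apply with $\bar\sigma=LK_1\sqrt N/n_b$.

Give each buffer user the share $\bar a$ of its level. The other users have the budget $M'=M-\sum\bar a$. Let $\tilde\upsilon$ be their relaxed value, and $\tilde S$ its second difference at $M'$.

At prices close enough to $\lambda^*$, each buffer user's demand is within $C/h^2$ of $\bar a$. So removing these users changes demand minus budget by at most $Cn_b/h^2\le\sqrt N$. As in (22) and (23), the new price is within $CK_0/\sqrt N$ of $\lambda^*$, and
$$\tilde S(y)\le Cy(y+K_0\sqrt N)/N\qquad\text{for }y\le2K. \tag{24}$$
Weak duality at the new price gives
$$\upsilon(M)-\tilde\upsilon(M')-\sum f(\bar a)\le\frac{Cn_b}{h^2}\cdot\frac{LK_1+K_0}{\sqrt N}\le\frac{CLK_1(LK_1+K_0)}h. \tag{25}$$

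**Step 3: the policy.** Run the policy of Section IV on the other users, with $m_0$ defined from $M'$. Keep $M$ as the target for the total number of transmissions, including those of the buffer users.

Let $\hat\xi(t)$ be $\xi(t)$ clipped to $\pm K_1\sqrt N$, and zero for $t\le0$. Put
$$z(t)=\frac1L\sum_{s=0}^{L-1}\hat\xi(t-s)-\hat\xi(t).$$
The value $z(t)$ is known before the decision in slot $t$. The partial sums of $z$ are at most $LK_1\sqrt N$ in absolute value. Let each buffer user's virtual copy follow the fluid of Step 1 with share $\bar a+z(t)/n_b$.

The buffer users are unaffected by $X$, and they are independent given the rigid users. So the number of them that transmit is within $\rho$ of $\sum\bar a+z(t)$, except with negligible probability. Also $|z(t)|\le2K_1\sqrt N=o(K)$.

Appendix B therefore applies with $\xi+z$ in place of $\xi$, and with $5\rho$ in (16). Detachments of buffer users are bounded like those of flexible users. The throughput is at least
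$$\tilde\upsilon(M')+\sum f(\bar a)-3\limsup_t\mathbb E\tilde S(J_t)-o(1). \tag{26}$$

**Step 4: the remaining noise.** Consider the average of one rigid user's activity over $L$ slots. If $h_i\ge L^{1/4}$, its variance is at most $A_i(h_i)\le CL^{-1/4}$. Otherwise Lemma 5, with truncation level $h_i$, bounds it by $Ch_i^3/L\le CL^{-1/4}$.

By Hoeffding's inequality, $\mathbb E(\xi-\hat\xi)^2\le CNe^{-cK_1^2}$. Hence, for $t\ge L$,
$$\mathbb E\big(\xi(t)+z(t)\big)^2\le CN\nu,\qquad \nu=L^{-1/4}+e^{-cK_1^2}.$$
Since $\rho=o(\sqrt N)$, (24)–(26) give
$$G_N\le C(\nu+K_0\sqrt\nu)+\frac{CLK_1(LK_1+K_0)}h+o(1).$$
With the parameters chosen in the stated order, the right side is arbitrarily small. ∎
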